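# A Short Proof of Hutter's Theorem on Prediction with Monotone Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter determined which predictive properties of Solomonoff's prior $M$ survive when $M$ is replaced by $m=2^{-Km}$, the weight of a single shortest program. We give a short, self-contained proof of his whole theorem. Its deepest ingredient, the unboundedness of $Km-KM$, was imported from a long recursive construction of Gács. For the machines in which the theorem is stated, we obtain it from a three-step loop and Kraft's inequality. The longest of Hutter's own arguments shows that $m$ can fail for every non-degenerate loss. We reduce it to a memoryless decoder and Markov's inequality.

## 1 Introduction

**Prediction with the shortest program.** Solomonoff's predictor sums over all programs that reproduce the data. One-part MDL keeps only the shortest. Hutter's main theorem [Hut03] compares the two, property by property. The priors are close, and $m$ learns every computable sequence. In a computable random environment, however, both its posteriors and its losses may stay away from the right values.

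Two parts of that theorem take real work. The first is that $M/m$ is unbounded, so that $m$ does not dominate the enumerable semimeasures. Both [Hut03] and the journal version [Hut06] deduce this from Gács [Gác83]. Gács's proof, Day's strengthening [Day11] and the exposition in [SUV17] all build recursive strategies that track fragmented program space at many scales.

The second is the failure of self-optimization for every non-degenerate loss. Hutter constructs a block code, a decoder that withholds its output until a distinguished block arrives, and a matching measure. He then compares sets of optimal actions as the block length grows. The journal version illustrates the same withholding device with a smaller machine for one particular loss.

**Aim and conclusion.** We prove every item of the theorem from the definitions, including the items that [Hut03] quotes. There are three simplifications.

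1. A machine with a one-way input tape reveals how much it has read whenever it prints a symbol. This lets us collect a single prefix-free set of programs from all depths of a tree. The separation of $Km$ from $KM$ then follows from one Kraft sum, without recursion.
2. A decoder need not withhold anything to mislead $m$. It suffices that its likeliest word starts with 0, while most of the probability lies on words starting with 1.
3. One regret inequality gives both the positive and the negative statement about general losses.

The remaining items have short standard proofs, which we include and credit.

**Contents.** *Section 2* fixes notation and *Section 3* proves the regret inequality. *Section 4* states the theorem and discusses the origin of each argument. *Section 5* contains the proof, and *Section 6* lists open questions. The *Appendix*, which the theorem does not need, extends the result to Levin's more liberal machine model.

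## 2 Notation and Setup

**Strings.** Strings are binary, and $|x|$ is the length of $x$. We write $x_{1:n}=x_1\dots x_n$, $x_{<t}=x_{1:t-1}$ and $\bar x_t=1-x_t$. Two strings are *comparable* if one is a prefix of the other. Kraft's inequality says that $\sum_p2^{-|p|}\le1$ for pairwise incomparable strings $p$. Logarithms are binary, and in error terms $\log n$ means $\log\max\{n,2\}$. A number $n$ has a self-delimiting code of length $2\log n+O(1)$.

**Machines.** As in [Hut03, Sec. 3] and [LV08, Def. 4.5.2], a machine $T$ has work tapes, a one-way binary input tape and a one-way output tape. We call $p$ a *minimal program* for $x$ if $T$ has read exactly $p$ at the moment its output becomes $x$. Comparable programs have comparable outputs. Two comparable minimal programs for the same string are equal. Define

$$m_T(x)=\max_p2^{-|p|},\qquad M_T(x)=\sum_p2^{-|p|},$$

where $p$ ranges over the minimal programs for $x$. Both are 0 if there is none. Since $M_T(x)$ is the probability that the output on fair coin flips starts with $x$,

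$$\sum_{x\in Q}m_T(x)\le\sum_{x\in Q}M_T(x)\le1\quad\text{for every prefix-free set }Q.\tag{1}$$

A machine $U$ is *universal* if it simulates each $T$ after reading a prefix that depends only on $T$. For such a $U$ we write $m=m_U=2^{-Km}$ and $M=M_U=2^{-KM}$. The function $m_|(x|y)=2^{-Km_|(x|y)}$ is defined in the same way for machines with auxiliary input $y$. A sequence is *computable* if $Km(x_{1:\infty}):=\sup_nKm(x_{1:n})$ is finite.

**(Semi)measures.** A *semimeasure* is a function $\nu$ from strings to $[0,1]$ with $\nu(x0)+\nu(x1)\le\nu(x)$. It is a *measure* if equality always holds and the empty string has value 1. *Enumerable* means computably approximable from below. Thus $M$ is an enumerable semimeasure. A function $b$ *dominates* $\nu$ if $b\ge c\nu$ for some $c>0$. For a computable measure $\mu$, let $K(\mu)$ be the length of a shortest self-delimiting program that computes $\mu$ to any requested precision. *Random* means Martin-Löf random.

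**Predictors and losses.** The posteriors of $m$ are

$$m(x|y)=\frac{m(yx)}{m(y)},\qquad m_{norm}(x_t|x_{<t})=\frac{m(x_{1:t})}{m(x_{<t}0)+m(x_{<t}1)}.$$

An action $y\in\mathcal Y$ incurs loss $\ell_{xy}\in[0,1]$ on outcome $x\in\{0,1\}$. At time $t$, the predictor $\Lambda_\rho$ takes an action minimizing $\sum_x\rho(x|x_{<t})\ell_{xy}$. As this definition requires, such minima are assumed to be attained for all weights. Ties are broken by any rule, which may depend on the history. In environment $\mu$, a predictor $\Lambda$ that takes action $y$ has expected loss $l_t^\Lambda=\sum_x\mu(x|x_{<t})\ell_{xy}$. The loss is *non-degenerate* if no action is optimal for both outcomes.

## 3 General Predictive Functions

Let $R_x(y)=\ell_{xy}-\min_{y'}\ell_{xy'}\in[0,1]$ be the *regret* of action $y$ on outcome $x$. The weights in the next lemma need not be normalized, so it applies directly to $m$.

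**Lemma 1 (Regret).** *If $b_0,b_1\ge0$ and $y$ minimizes $b_0\ell_{0y}+b_1\ell_{1y}$, then*

$$b_0R_0(y)+b_1R_1(y)\le\min\{b_0,b_1\}.$$

*If $\ell$ is non-degenerate, then $\gamma:=\min_y[R_0(y)+R_1(y)]$ lies in $(0,1]$.*

**Proof.** The action $y$ also minimizes $b_0R_0+b_1R_1$. Compare it with an action that has zero regret on the heavier outcome. The case of equal weights shows that $\gamma$ is attained and is at most 1. If $\gamma=0$, some action is optimal for both outcomes. ∎

## 4 Predictive Properties of $m=2^{-Km}$

We give the qualitative statement first and then the full theorem, with the item labels of [Hut03].

**Corollary 2 (Properties of $m$).** *The function $m$ is monotone, enumerable and close to $M$, and it dominates all computable measures. It is not a semimeasure. Its posteriors and losses converge to the right values on computable sequences, but need not do so in computable probabilistic environments.*

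**Theorem 3 (Detailed properties of $m$ [Hut03]).**

- **(o)** If $\omega$ is random for a computable measure, then $Km(\omega_{1:n})\le KM(\omega_{1:n})+c_\omega$ for some $c_\omega$ and all $n$. For all $x$, $\;KM(x)\le Km(x)\le KM(x)+2\log Km(x)+O(1)$.

- **¬(o)** For every $c$, infinitely many $x$ satisfy $Km(x)-KM(x)\ge c$.

- **(i)** $Km(x)\le-\log\mu(x)+K(\mu)+O(1)$ for computable measures $\mu$. Thus $m$ dominates all computable measures. It does not dominate all enumerable semimeasures.

- **(ii)** $Km(xy)\ge Km(x)\in\mathbb N_0$. Equivalently, $0<m(xy)\le m(x)\in2^{-\mathbb N_0}$.

- **¬(iii)** The inequality $m(x_{<t}0)+m(x_{<t}1)>m(x_{<t})$ holds for all but finitely many $t$ if $x_{1:\infty}$ is computable. It holds for a set of $t$ of density 1 if $Km(x_{1:t})=o(t)$.

- **(iv)** $0<m(x|y)\le1$.

- **¬(iv)** There are $x,y$ with $m(yx)\ne m_|(x|y)\,m(y)$. For all $x,y$, $\;Km(yx)=Km_|(x|y)+Km(y)\pm O(\log|xy|)$.

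- **(v)** $m$ is enumerable.

- **(vi)** For every sequence,
$$\sum_{t=1}^n|1-m(x_t|x_{<t})|\le\tfrac12Km(x_{1:n}),\qquad\sum_{t=1}^nm(\bar x_t|x_{<t})\le2^{Km(x_{1:n})},$$
and $m(x_t|x_{<t})\ne1$ at most $Km(x_{1:\infty})$ times. So $m(x_t|x_{<t})\to1$ and $m(\bar x_t|x_{<t})\to0$ on computable sequences.

- **¬(vi)** There is a computable non-deterministic measure $\mu$ such that, on every sequence, neither $m(x_t|x_{<t})-\mu(x_t|x_{<t})$ nor $m_{norm}(x_t|x_{<t})-\mu(x_t|x_{<t})$ tends to 0.

- **(vii)** If the environment is a computable sequence $x_{1:\infty}$, then $l_t^{\Lambda_m}-\min_y\ell_{x_ty}\to0$. In every environment, $\Lambda_m=\Lambda_{m_{norm}}$.

- **¬(vii)** (a) If $|\mathcal Y|>2$ and $1<c<\frac65$, there are a loss and a computable measure $\mu$ with $l_t^{\Lambda_m}/l_t^{\Lambda_\mu}=c$ for all $t$.

  (b) For every non-degenerate loss and every $\delta>0$, there are a universal $U$ and a computable measure $\mu$ such that $l_t^{\Lambda_m}/l_t^{\Lambda_\mu}\not\to1$ with $\mu$-probability at least $1-\delta$.

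Except in ¬(vii)(b), the universal machine is arbitrary.

**Explanation and discussion.** *(o), (i), ¬(iv).* The bounds are classical. We use Levin's interval coding [Lev73], the covering of a thin tree by growing branches (see [SUV17]), and the Kolmogorov–Levin counting argument [ZL70]. Item (i) contrasts with Levin's theorem that $M$ dominates every enumerable semimeasure [ZL70], which Section 5 does not use.

*¬(o).* The idea of raising the probability of a string and waiting for a short program to appear is Gács's. The loop and the count below are, to our knowledge, new. They use the one-way input tape, whereas Gács's theorem also covers Levin's machines (see the Appendix). In related work, Day [Day09] showed that a similar restriction on machines changes process complexity by more than a constant.

*¬(iii), (vi), ¬(vi), ¬(vii)(a).* Hutter's arguments are already short, and we keep them. One Bernoulli measure serves for the last two.

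*(vii), ¬(vii)(b).* Joining a special decoder to a padded universal machine is Hutter's idea. Our decoder keeps nothing from one word to the next, and the environment is simply its output distribution. Lemma 1 replaces both the loss bound quoted in [Hut03] and the limit argument about optimal actions. It also covers losses such as the square loss, for which the optimal action never becomes constant as the posterior tends to 0.

## 5 Proof of Theorem 3

**(o)** Let $\mu$ be a computable measure. The sequences having a prefix $x$ with $M(x)>2^j\mu(x)$ form an effectively open set, uniformly in $j$. By (1), applied to the minimal such $x$, this set has $\mu$-measure at most $2^{-j}$. A $\mu$-random $\omega$ avoids one of these sets. Hence $M(\omega_{1:n})\le2^j\mu(\omega_{1:n})=O(m(\omega_{1:n}))$, by the coding bound proved in (i) below.

Clearly $KM\le Km$. For the upper bound, let $k=\lfloor KM(x)\rfloor+1$ and enumerate the strings $y$ with $M(y)>2^{-k}$. They include $x$. Maintain a numbered list of *tips*. A new string is ignored if it is a prefix of a tip, replaces a tip if it extends that tip, and otherwise becomes a new tip. The tips stay pairwise incomparable, so by (1) there are fewer than $2^k$ of them. A machine can read $k$ and a $k$-bit index, and print the tip with that index as it grows. So $Km(x)\le k+2\log k+O(1)$, where $k\le KM(x)+1\le Km(x)+1$.

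**¬(o)** Fix $r\ge1$ and put $k=2^{r+1}$. Keep counters $n_1,\dots,n_k$, initially 0. Their current values define nested strings

$$w_d=0^{n_1}1\,0^{n_2}1\cdots0^{n_d}1\qquad(1\le d\le k).$$

We call $d$ the *depth* of $w_d$. A minimal program for $w_d$ is *cheap* if its length is at most $d+r$. Repeat the following round $2^k$ times.

1. Append $w_k$ to a list.
2. Take the least $e$ such that $w_e$ is a prefix of at least $2^{k-e}$ list entries ($e=k$ qualifies). Run all programs in parallel until a cheap program $q$ for $w_e$ is found.
3. Take the least $d\le e$ such that some prefix $p$ of $q$ is a cheap program for $w_d$. Record the pair $(p,w_d)$ and increase $n_d$ by 1.

Step 3 is effective: run $U$ on $q$ and note how many bits it has read on completing each of $w_1,\dots,w_e$.

We claim that some search in Step 2 never ends. Suppose instead that all $2^k$ rounds are completed.

*The recorded programs are pairwise incomparable.* Let $(p,w)$ be recorded before $(p',w')$, and suppose that $p$ and $p'$ are comparable. Then so are $w$ and $w'$. The last counter of $w$ was increased when $w$ was recorded, and counters never decrease, so $w$ is not a prefix of $w'$. Thus $w'$ is a proper prefix of $w$. In the earlier round it was therefore one of the current strings, of smaller depth than $w$. Some prefix of $p$ is a minimal program for $w'$. This prefix is comparable with $p'$, so it equals $p'$ and is cheap. That contradicts the choice of the least $d$ in the earlier round.

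*For each $d$, at least $2^d$ records have depth at most $d$.* It suffices to find one such record in any $2^{k-d}$ consecutive rounds. If there were none, $w_d$ would stay fixed throughout these rounds. The last of them would then have $e\le d$, and so would produce one.

Let the $i$-th record have program $p_i$ and depth $d_i$. Kraft's inequality and these two facts give

$$1\;\ge\;\sum_i2^{-|p_i|}\;\ge\;2^{-r}\sum_i2^{-d_i}\;>\;2^{-r}\sum_i\sum_{d=d_i}^k2^{-d-1}\;\ge\;2^{-r}\sum_{d=1}^k2^d\,2^{-d-1}\;=\;1.$$

This contradiction proves the claim.

Let $x=w_e$ be the string whose search never ends. Then $Km(x)>e+r$. Now consider the machine that reads $r$ and a $k$-bit index $i$, runs the loop, and prints the $i$-th list entry if it appears. At least $2^{k-e}$ of the $2^k$ indices make it print an extension of $x$. Hence $KM(x)\le e+2\log r+O(1)$, and

$$Km(x)-KM(x)\ge r-2\log r-O(1).\tag{2}$$

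The right side is unbounded in $r$, which proves ¬(o).

**(i)** Assign the interval $[0,1]$ to the empty string. Cut the interval $I_y$ of each string $y$, at a point $a_y$, into a left part $I_{y0}$ and a right part $I_{y1}$ of lengths $\mu(y0)$ and $\mu(y1)$.

A machine reads a program for $\mu$ and treats its remaining input as the binary digits of a real $z$. Having printed $y$ and read $n$ digits, it approximates both $z$ and $a_y$ to within $2^{-n}$. If the approximations differ by more than $2\cdot2^{-n}$, it knows on which side of $a_y$ the point $z$ lies, and prints 0 or 1 accordingly. Otherwise it reads another digit. In that case $|z-a_y|\le4\cdot2^{-n}$.

For $\mu(x)>0$, let $z$ be the midpoint of $I_x$. Then $|z-a_y|\ge\mu(x)/2$ for all proper prefixes $y$ of $x$. So the machine prints $x$, and until then it asks for another digit only when $2^{-n}\ge\mu(x)/8$. It therefore reads at most $-\log\mu(x)+4$ digits, which proves the bound. By ¬(o), $m$ does not dominate the enumerable semimeasure $M$.

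**(ii), (iv), (v)** Every program for $xy$ has a prefix that is a minimal program for $x$. Copying the input shows that $Km(x)\le|x|+O(1)$. These facts give (ii) and (iv). Running all programs in parallel gives (v).

**¬(iii)** The increments $\Delta_t=Km(x_{1:t})-Km(x_{<t})$ are nonnegative integers, so

$$\#\{t\le n:\Delta_t\ne0\}\le\sum_{t=1}^n\Delta_t=Km(x_{1:n}).\tag{3}$$

Whenever $\Delta_t=0$, the term $m(x_{1:t})$ alone equals $m(x_{<t})$, and the other term $m(x_{<t}\bar x_t)$ is positive. Both claims follow.

**¬(iv)** Both $m(0^n)$ and $m_|(1|0^n)$ are bounded away from 0, while $m(0^n1)\to0$ by (1). So the product formula fails for $y=0^n$, $x=1$ and large $n$.

For the approximate formula, lengths and complexities can be supplied to a machine in $O(\log|xy|)$ bits. Given $|y|$ and $Km(y)$, it can run a shortest program for $y$ and then one for $x$ given $y$. This proves "$\le$".

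Conversely, let $k=Km(yx)$. Enumerate the pairs $(y',x')$ with $|y'|=|y|$, $|x'|=|x|$ and $Km(y'x')\le k$. By (1) there are at most $2^k$. Choose $j$ so that $y$ has at least $2^j$ and fewer than $2^{j+1}$ partners $x'$. Given $y$, the string $x$ is specified by its rank of appearance among these partners, which takes $j+1$ bits. The string $y$ is specified by its rank of appearance among the at most $2^{k-j}$ strings with at least $2^j$ partners, which takes $k-j$ bits. Adding the two lengths proves "$\ge$".

**(vi)** We have $m(x_t|x_{<t})=2^{-\Delta_t}$, and $1-2^{-\Delta}\le\Delta/2$ for integers $\Delta\ge0$. So (3) gives both on-sequence bounds. The strings $x_{<t}\bar x_t$ are pairwise incomparable, so (ii) and (1) give

$$\sum_{t=1}^nm(\bar x_t|x_{<t})\le\frac1{m(x_{1:n})}\sum_{t=1}^nm(x_{<t}\bar x_t)\le2^{Km(x_{1:n})}.$$

**¬(vi)** The posteriors of $m$ and $m_{norm}$ have the forms $2^{-\Delta}$ and $1/(1+2^z)$, with $\Delta\in\mathbb N_0$ and $z\in\mathbb Z$. All these numbers lie in $[0,\frac13]\cup\{\frac12\}\cup[\frac23,1]$. Let $\mu$ be the Bernoulli measure with $\mu(1|x_{<t})=\frac25$. Its posteriors $\frac25$ and $\frac35$ are at distance $\frac1{15}$ from that set.

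**(vii)** Let $y$ be the action of $\Lambda_m$ at time $t$. By Lemma 1 and (vi), its excess loss satisfies

$$R_{x_t}(y)\le m(\bar x_t|x_{<t})/m(x_t|x_{<t})\to0.$$

Normalization multiplies both weights by the same positive number, so it does not change the minimizers.

**¬(vii)(a)** Keep the Bernoulli measure from ¬(vi), and let $a=\frac2{5c}\in(\frac13,\frac25)$. Give three actions the losses

$$\ell_{x0}=x,\qquad\ell_{x1}=a,\qquad\ell_{x2}=\tfrac23(1-x),$$

and give all other actions loss 1. The posterior $m_{norm}(1|x_{<t})$ is at most $\frac13$ or at least $\frac12$. Accordingly, action 0 or action 2 has $m_{norm}$-expected loss at most $\frac13<a$. So $\Lambda_m$ takes one of these two actions. Each has $\mu$-expected loss $\frac25$, whereas $\Lambda_\mu$ achieves $a$. The ratio is $c$.

**¬(vii)(b)** Take $\gamma$ from Lemma 1 and choose $\varepsilon=2^{-s}<\min\{\delta,\gamma/3\}$. Let the machine $T$ repeat the following instruction forever:

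> Read $s$ bits $u$. If $u=0^s$, print the word $0$. Otherwise read $s$ more bits $v$ and then print the word $1uv$.

Let $\mu=M_T$, which is a computable measure. Fix $j$, and let $x$ consist of the first $j$ words of a sample from $\mu$. The words form a prefix code, and each word determines the bits read for it. So $x$ has a unique minimal $T$-program, whose weight is $\mu(x)$. Printing a 0 next costs $s$ more bits, and printing a 1 costs $2s$. Thus

$$\mu(0|x)=\varepsilon,\qquad m_T(x0)=\varepsilon\mu(x),\qquad m_T(x1)=\varepsilon^2\mu(x).$$

Take any universal $V$. Define a universal $U$ by $U(1p)=T(p)$ and $U(0^{3s+1}p)=V(p)$, with no output on other inputs. On nonempty strings,

$$m=\tfrac12\max\{m_T,\;\varepsilon^3m_V\}.$$

The possible values of $x$ form a prefix-free set, so $\mathbf E[m_V(x)/\mu(x)]\le1$ by (1). By Markov's inequality, the event $A_j=\{m_V(x)\le\mu(x)/\varepsilon\}$ has probability at least $1-\varepsilon$. On this event, since $m_V(x1)\le m_V(x)$,

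$$m(x1)\le\tfrac12\varepsilon^2\mu(x)\le\varepsilon\,m(x0).$$

By Lemma 1, the action $y$ of $\Lambda_m$ at time $t=|x|+1$ then has $R_0(y)\le\varepsilon$, and hence $R_1(y)\ge\gamma-\varepsilon$. By the same lemma, the $\mu$-expected regret of $\Lambda_\mu$ is at most $\varepsilon$. Therefore

$$l_t^{\Lambda_m}-l_t^{\Lambda_\mu}\ge(1-\varepsilon)(\gamma-\varepsilon)-\varepsilon\ge\gamma-3\varepsilon>0.$$

Since $\varepsilon\gamma\le l_t^{\Lambda_\mu}\le1$, the ratio of the losses is at least $1+\gamma-3\varepsilon$. Finally, infinitely many $A_j$ occur with probability $\lim_n\mu(\bigcup_{j\ge n}A_j)\ge1-\varepsilon$. ∎

## 6 Outlook and Open Problems

**Size of the gap.** The string in (2) has $KM(x)=O(2^r)$, and hence $Km(x)=O(2^r)$ by (o). So $Km(x)-KM(x)\ge(1-o(1))\log Km(x)$ along an infinite set of strings. For the machines of Section 2, the error term in (o) therefore has the right order. Our argument gives no such bound for Levin's machines.

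**Arbitrary universal machines.** As in [Hut03], the machine in ¬(vii)(b) is built for the purpose, although it depends on the loss only through $s$. Hutter asks whether the failure occurs for every universal machine and every non-degenerate loss. We do not settle this question.

## Appendix: Levin's Machines

Monotone complexity is often defined with a more liberal model [Lev73]. There a machine is an enumerable set of pairs $(p,x)$ in which comparable $p$ have comparable $x$. Such a pair makes $p$ a program for every prefix of $x$. Let $D(x)$ be the set of infinite sequences that start with a program for $x$. Then $M(x)=\lambda(D(x))$, where $\lambda$ is the uniform measure.

All of Section 5 carries over except the proof of ¬(o), since we can no longer decide which prefixes of $q$ are programs for $w_d$. To show that Theorem 3 does not depend on the choice of model, we prove ¬(o) here too. The strategy is Gács's [Gác83], in the game form of [SUV17]. Only the condensed bookkeeping is ours.

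**Setup.** Fix $C=2^r$. We enumerate the universal machine, and $D(x)$ now denotes the part seen so far. All scales below are powers of 2 in $(0,1]$. An *$\varepsilon$-cell* is a cylinder of measure $\varepsilon$. A string $x$ *owns* a cell if the cell meets $D(x)$ and meets no $D(y)$ with $y$ incomparable to $x$. The *children* of $x$ are the strings $x0^i1$.

We place weights on strings, and $\nu(x)$ is the total weight on $x$ and its extensions. When $\nu(x)\ge C\varepsilon$, we may wait until $D(x)$ contains an $\varepsilon$-cell, which $x$ then owns forever. If the wait never ends, we are *stuck*, and $m(x)<\varepsilon\le\nu(x)/C$.

**Lemma 4.** *From $k\ge0$ and scales $\varepsilon\le\eta$ one can compute a scale $\delta\le\varepsilon$ and a procedure $P(k,\eta,\varepsilon)$ with the following property. Started at any time at a string $x$ with $\nu(x)=0$, it places weight $W\le2C\eta$ on $x$ and its extensions, and either gets stuck or ends. If it ends, there is a set $G$ with $\lambda(G)\ge\max\{\eta,\,kW/(4C)\}$ such that:*

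*(a) every $\varepsilon$-cell that meets $G$ meets $D(x)$ at the end;*

*(b) no $\delta$-cell that meets $G$ met, at the start, any $D(y)$ with $y$ incomparable to $x$.*

**Proof.** For $k=0$, put weight $C\eta$ on $x$ and wait for an $\eta$-cell $G\subseteq D(x)$. Take $\delta=\varepsilon$.

For $k+1$, choose a scale $\eta'\le\varepsilon/(k+2)$ and put $N=1/\eta'+1$. Let $\varepsilon_N=\eta'$, and let $\varepsilon_{i-1}$ be the scale $\delta$ belonging to $P(k,\eta',\varepsilon_i)$. The new $\delta$ is $\varepsilon_0$.

Fix $\eta/\varepsilon$ children of $x$. In round $i=1,2,\dots$, stop if each of them owns an $\varepsilon$-cell. Otherwise pick one, $y$, that does not, and call $P(k,\eta',\varepsilon_i)$ at an unused child of $y$. If afterwards $\nu(y)\ge C\varepsilon$, wait for an $\varepsilon$-cell in $D(y)$. Each fixed child receives weight at most $C\varepsilon+2C\eta'\le2C\varepsilon$, so $W\le2C\eta$.

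Let $G_i$ be the set given by call $i$. For $i<j$ we have $\varepsilon_i\le\varepsilon_{j-1}$, so (a) for call $i$ and (b) for call $j$ make $G_i$ and $G_j$ disjoint. Each has measure at least $\eta'$, so call $N$ cannot end. The procedure therefore stops or gets stuck.

If it stops, let $G$ consist of one owned $\varepsilon$-cell for each fixed child, together with all $G_i$ whose call was not the last one under its fixed child. These pieces are disjoint. Indeed, take such a call under $y$, and an $\varepsilon$-cell that meets $G_i$. After the call, this cell meets $D(y)$ by (a). When $y$ is picked again it does not own the cell, so the cell also meets some $D(z)$ with $z$ incomparable to $y$. From then on no fixed child can own it.

Hence $\lambda(G)\ge\eta$. The omitted calls have total weight at most $2C\eta'\eta/\varepsilon$, so also

$$\lambda(G)\ge\eta+\frac k{4C}\Big(W-\frac{2C\eta'\eta}\varepsilon\Big)\ge\frac{kW}{4C}+\frac\eta2\ge\frac{(k+1)W}{4C}.$$

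The owned cells satisfy (a) and (b) by the definition of ownership. The $G_i$ inherit both properties because $\delta\le\varepsilon_{i-1}\le\varepsilon_i\le\varepsilon$. ∎

**Proof of ¬(o).** Once $D(1)$ is nonempty, run $P(8C+1,1,1)$ at the string $0$. It cannot end, since (b) would force $\lambda(G)<1$. So it gets stuck at some string $x$.

Its completed calls have disjoint sets $G_i$, each of measure at least twice the weight placed in that call. Together they place weight at most $\frac12$. An unfinished call places at most $2C\eta'<\frac14$. The resulting $\nu=\nu_r$ is therefore a semimeasure, enumerable uniformly in $r$.

By Levin's theorem that $M$ dominates every enumerable semimeasure [ZL70], $M$ dominates $\sum_{r\ge1}\nu_r/(2r^2)$. Since $m(x)<2^{-r}\nu_r(x)$, we obtain (2) again. ∎
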